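# Sharp Generalization Bounds for Spectral Learning of General Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted automata can be learned from labeled strings by completing a Hankel matrix and then applying the spectral method. Balle and Mohri bounded the generalization gap of one such algorithm by $O(m^{-1/3}\ln m)$, assuming a spectral gap and very light tails for string lengths. Under the same assumptions, we prove the bound $\nu\sqrt{2\ln(2/\delta)/m}+O(1/m)$, where $\nu$ bounds the labels. The leading term is that of a single fixed hypothesis, and the remainder has no explicit dependence on the alphabet, the basis, or the number of states. We then remove both assumptions. For every algorithm in the family and every distribution with bounded labels, the expected gap is $O(\nu\sqrt{(1+\pi d)/m})$, where $\pi$ is the mass of the basis and $d$ is an explicit effective dimension. A lower bound for the algorithms themselves shows that the term $\nu\sqrt{\pi d/m}$ is optimal up to a universal constant over a wide range of parameters.

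## 1 Introduction

Real-valued functions of strings arise throughout language processing and sequence modeling, and weighted automata are a standard way to represent them. Spectral methods recover an automaton from a singular value decomposition of a Hankel matrix. They were first developed for targets that are probability distributions [1, 13]. Balle and Mohri [2] adapted them to labeled strings drawn from an arbitrary distribution. Their algorithms, called HMC+SM, fit a Hankel matrix on a set of prefixes $\mathcal P$ and a set of suffixes $\mathcal S$, and pass it to the spectral method.

The main theorem of [2] concerns the member of this family with Frobenius regularization and absolute loss. It states that, with probability $1-\delta$, the average loss exceeds the empirical loss by at most

$$O\left(\frac{\nu^4|\mathcal P|^2|\mathcal S|^{3/2}}{\tau\sigma^3\rho\pi}\,\frac{\ln m}{m^{1/3}}\sqrt{\ln\frac1\delta}\right).\tag{1}$$

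Here $\tau$ is the regularization parameter, $\pi$ is the probability of $\mathcal{PS}$, and $\sigma$ and $\rho$ measure a singular value and a spectral gap of the fitted matrix. The tail of the string length must decay faster than any exponential.

Later work turned to uniform convergence. For automata with $n$ states, $k$ letters and weights of norm at most one, Balle and Mohri [3] obtained $O(\sqrt{kn^2\ln m/m}+L_Z/m)$, where $L_Z$ is the largest length in the sample. Larger weights cost a factor exponential in $L_Z$. Their other bounds need summability conditions that the output of the spectral method can violate. The parameter counting of Goldberg and Jerrum [11] needs no norm constraint, and applied directly it gives order $\sqrt{kn^2\ln L_Z/m}$. We regard this as the strongest existing baseline. Stability bounds have also improved considerably [10, 6, 18]. Those results assume uniform stability, whereas the stability estimate of [2] holds only for typical samples and short strings, and grows with the basis.

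We prove two upper bounds, each with a corresponding lower bound. Under the assumptions of [2], we replace (1) by

$$\nu\sqrt{\frac{2\ln(2/\delta)}{m}}+O\left(\frac{\ln(8/\delta)}{m}\right).$$

No model complexity appears in the leading term, and the remainder depends on the basis and on $k$ and $n$ only through $\sigma,\rho,\pi$. We also show that some restriction on string lengths is necessary for a bound of this kind.

With no assumption except bounded labels, we prove a bound of order $\nu\sqrt{(\pi d+\ln(5/\delta))/m}$, where

$$d=kn^2+\min\big\{n(|\mathcal P'|+|\mathcal S|),\ kn^2\ln L\big\}.\tag{2}$$

Here $\mathcal P'$ is the root of $\mathcal P$ and $L$ is the largest length in $\mathcal{PS}$. The lengths of the sampled strings and the parameters $\tau,\sigma,\rho$ play no role. The bound covers the entire family, an extension proposed in the conclusion of [2]. We prove that it is attained, for every Schatten norm and every $\tau$, whenever $k\ge2$, $n\ge13$ and $L\ge n^4$.

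Several ingredients come from earlier work. Comparison with a regularized population minimizer appears in [20], and our use of strong convexity follows [5]. Klochkov and Zhivotovskiy [15] separated the sampling error from a faster remainder for uniformly stable algorithms. Summing errors over all strings of one length goes back to [13], and dimension-free concentration for Hankel matrices of distributions was proved in [8]. We count parameters as was done for low-rank matrices and tensors in [19, 14], and we condition on part of the sample as in compression bounds [17]. Reading the digits of a weight through a recurrence is a device from VC lower bounds for recurrent models [7, 16]. A VC lower bound does not show that a given algorithm overfits, however. Our construction must make the spectral method itself store the sampling noise in those digits.

Sections 2 and 3 fix notation and recall the algorithms. Section 4 states the results and the main lemmas. The appendices contain the proofs.

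## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the Schatten $p$-norm, and $\|\cdot\|_F$ for the case $p=2$. The pseudo-inverse of $\mathbf M$ is $\mathbf M^+$. Its $j$th singular value is $\sigma_j(\mathbf M)$, taken to be zero beyond the rank. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 Functions over Strings and Hankel Matrices

Let $\Sigma$ be an alphabet of size $k$, let $\epsilon$ be the empty string, and put $\Sigma'=\Sigma\cup\{\epsilon\}$. A *basis* is given by finite sets $\mathcal P',\mathcal S\subseteq\Sigma^*$, both containing $\epsilon$. Its prefix set is $\mathcal P=\mathcal P'\Sigma'$, and $\mathcal P'$ is the *root*. We denote by $L$ the largest length of a string in $\mathcal{PS}$.

A function $h:\mathcal{PS}\to\mathbb R$ has the Hankel matrix $\mathbf H(u,v)=h(uv)$, indexed by $\mathcal P\times\mathcal S$, and we set $\|h\|_p=\|\mathbf H\|_p$. Every string of $\mathcal{PS}$ occupies at least one entry, so $\sum_xh(x)^2\le\|h\|_2^2$. For $a\in\Sigma'$, the block $\mathbf H_a\in\mathbb R^{\mathcal P'\times\mathcal S}$ has entries $h(uav)$. The row and the column of $\mathbf H_\epsilon$ indexed by $\epsilon$ are $\mathbf h_{\epsilon,\mathcal S}^\top$ and $\mathbf h_{\mathcal P',\epsilon}$.

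### 2.2 Weighted Finite Automata

A weighted finite automaton (WFA) with $n$ states consists of vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^n$ and matrices $\mathbf A_a\in\mathbb R^{n\times n}$ for $a\in\Sigma$. It computes the function $a_1\cdots a_t\mapsto\boldsymbol\alpha^\top\mathbf A_{a_1}\cdots\mathbf A_{a_t}\boldsymbol\beta$.

## 3 The HMC+SM Algorithm

The input is a sample $Z$ of $m$ independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$ on $\Sigma^*\times\mathbb R$. The basis, the parameter $\tau>0$ and the number of states $n\le\min\{|\mathcal P'|,|\mathcal S|\}$ are fixed in advance.

### 3.1 Hankel Matrix Completion

Let $\tilde Z$ consist of the $\tilde m$ examples whose strings lie in $\mathcal{PS}$. Given $p\in[1,\infty]$ and a convex loss $\ell$, the first stage returns a minimizer $h_Z$ of

$$F_Z(h)=\tau\|h\|_p^2+\frac1{\tilde m}\sum_{(x,y)\in\tilde Z}\ell(h(x),y).$$

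We set $h_Z=0$ if $\tilde m=0$.

### 3.2 Spectral Method

Given $h$, let $\mathbf V$ contain the top $n$ right singular vectors of $\mathbf H_\epsilon$. The second stage returns the WFA with

$$\boldsymbol\alpha^\top=\mathbf h_{\epsilon,\mathcal S}^\top\mathbf V,\qquad\boldsymbol\beta=(\mathbf H_\epsilon\mathbf V)^+\mathbf h_{\mathcal P',\epsilon},\qquad\mathbf A_a=(\mathbf H_\epsilon\mathbf V)^+\mathbf H_a\mathbf V.$$

Ties in both stages are broken by a fixed rule. The matrix $\mathbf K=\mathbf V(\mathbf H_\epsilon\mathbf V)^+$ is the pseudo-inverse of the rank-$n$ truncation of $\mathbf H_\epsilon$. In terms of $\mathbf K$, the WFA computes

$$\mathrm{SM}[h](a_1\cdots a_t)=\mathbf h_{\epsilon,\mathcal S}^\top\,\mathbf K\mathbf H_{a_1}\cdots\mathbf K\mathbf H_{a_t}\,\mathbf K\,\mathbf h_{\mathcal P',\epsilon}.\tag{3}$$

## 4 Generalization Bounds

The bound (1) rests on two assumptions. We make the first throughout, and the second only in Corollary 2.

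**Assumption 1** *The labels satisfy $|y|\le\nu$ almost surely.*

**Assumption 2** *For some $c_0,\eta>0$ and all $t\ge0$, $\mathbb P[|x|\ge t]\le\exp(-c_0t^{1+\eta})$.*

Let $t_\nu$ denote truncation to $[-\nu,\nu]$. As in [2], the hypothesis is $f_Z=t_\nu\circ\mathrm{SM}[h_Z]$. The loss is $\ell(y,y')=|y-y'|$ unless stated otherwise. We write $\mathcal Dg$ and $\mathcal D_mg$ for the expectation and the sample mean of $g$, and put $\ell_f(x,y)=\ell(f(x),y)$. The generalization gap is

$$G_Z(f)=R(f)-\widehat R_Z(f)=(\mathcal D-\mathcal D_m)\ell_f.$$

Finally, let $\pi=\mathbb P[x\in\mathcal{PS}]$ and $\hat\pi=\tilde m/m$.

### 4.1 A Dimension-Free Bound

Let $p=2$, and let $\mathbf H_\epsilon$ be the block of $h_Z$. The parameters in (1) are

$$\sigma=\mathbb E[\sigma_n(\mathbf H_\epsilon)],\qquad\rho=\mathbb E[\sigma_n(\mathbf H_\epsilon)^2-\sigma_{n+1}(\mathbf H_\epsilon)^2].$$

Suppose $\rho>0$, which implies $\sigma,\pi>0$, and define

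$$B=\min\left\{\frac1{2\tau},\sqrt{\frac\nu{2\tau}},\nu\sqrt{|\mathcal P||\mathcal S|}\right\},\qquad\lambda=\frac{8B^2}{\sigma^2},\qquad m_0=\frac{B^2}{\tau^2\rho^2\pi}.$$

Let $h_*$ minimize $F_*(h)=\tau\|h\|_2^2+\mathbb E\big[|h(x)-y|\ \big|\ x\in\mathcal{PS}\big]$. The function $f_*=t_\nu\circ\mathrm{SM}[h_*]$ does not depend on the sample.

**Theorem 1** *Let $p=2$ and $\rho>0$. For every $m\ge1$ and $\delta\in(0,1)$, put*

$$\Lambda=\mathbb E_x\left[\min\left\{1,\ \lambda^{|x|}\,\frac{m_0\ln(8/\delta)}m\right\}\right].$$

*With probability at least $1-\delta$, we have $|G_Z(f_Z)-G_Z(f_*)|\le C\nu\Lambda$ and*

$$R(f_Z)\le\widehat R_Z(f_Z)+\nu\sqrt{\frac{2\ln(2/\delta)}m}+C\nu\Lambda.$$

Under Assumption 2, $\mathbb E[\lambda^{|x|}]\le\sum_{t\ge0}\lambda^t\exp(-c_0t^{1+\eta})<\infty$. This gives the direct improvement of (1).

**Corollary 2** *If Assumption 2 also holds, or more generally if $\mathbb E[\lambda^{|x|}]<\infty$, then with probability at least $1-\delta$,*

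$$R(f_Z)\le\widehat R_Z(f_Z)+\nu\sqrt{\frac{2\ln(2/\delta)}m}+C\nu\,m_0\,\mathbb E[\lambda^{|x|}]\,\frac{\ln(8/\delta)}m.$$

Since $\lambda\le4\nu/(\tau\sigma^2)$ and $m_0\le\nu/(2\tau^3\rho^2\pi)$, the remainder has no explicit dependence on $k$, $n$, $|\mathcal P|$ or $|\mathcal S|$. The moment $\mathbb E[\lambda^{|x|}]$ can be superpolynomial in $\lambda$. A quantity of the same kind enters [2, Lemma 22] as a minimum sample size.

The proof compares $f_Z$ with $f_*$. Put $\operatorname{sg}(s)=1$ for $s\ge0$ and $\operatorname{sg}(s)=-1$ otherwise. For each string $x$, define

$$\Delta(x)=\sup_{s\in\mathbb R}|(\mathcal D-\mathcal D_m)g_{x,s}|,\qquad g_{x,s}(x',y)=1_{x'=x}\operatorname{sg}(s-y).$$

Since $|s_1-y|-|s_0-y|=\int_{s_0}^{s_1}\operatorname{sg}(s-y)\,ds$, all functions $f,f'$ and finite sets of strings $U$ satisfy

$$\big|(\mathcal D-\mathcal D_m)[(\ell_f-\ell_{f'})1_U]\big|\le\sum_{x\in U}|f(x)-f'(x)|\,\Delta(x).\tag{4}$$

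We bound the right side by a product of two Euclidean norms, each of order $m^{-1/2}$. Three lemmas are needed.

**Lemma 3** *Let $w:\Sigma^*\to[0,W]$ have finite support, and put $v=\mathbb E[w(x)^2]$ and $\|w\Delta\|^2=\sum_xw(x)^2\Delta(x)^2$. Then $\mathbb E\|w\Delta\|\le10\sqrt{v/m}$. For $\chi\ge1$, with probability at least $1-e^{-\chi}$,*

$$\|w\Delta\|\le C\big(\sqrt{v\chi/m}+W\chi/m\big).$$

**Lemma 4** *We have $\|h_Z\|_2,\|h_*\|_2\le B$ and*

$$\|h_Z-h_*\|_2\le\frac{\|1_{\mathcal{PS}}\Delta\|+|\hat\pi-\pi|}{2\tau\pi}.$$

In particular, $\sigma\le B$ and $\rho\le B\sigma$.

**Lemma 5** *Let $\|h\|_2,\|h'\|_2\le B$. Put $s_+=\min\{\sigma_n(\mathbf H_\epsilon),\sigma_n(\mathbf H'_\epsilon)\}$ and $s_-=\max\{\sigma_{n+1}(\mathbf H_\epsilon),\sigma_{n+1}(\mathbf H'_\epsilon)\}$. If $s_+\ge\sigma/2$ and $s_+^2-s_-^2\ge\rho/2$, then*

$$\Big(\sum_{x\in\Sigma^*}\lambda^{-|x|}\big(\mathrm{SM}[h](x)-\mathrm{SM}[h'](x)\big)^2\Big)^{1/2}\le\frac{24B^2}\rho\|h-h'\|_2.$$

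### 4.2 A Distribution-Free Bound for the Whole Family

**Theorem 6** *Let $f_Z$ be the truncation of a WFA with at most $n$ states that is a measurable function of $\tilde Z$. This includes HMC+SM with any $p$, any $\tau$ and any training loss. Let $d$ be given by (2). For every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|R(f_Z)-\widehat R_Z(f_Z)|\le C\nu\sqrt{\frac{\pi d}m}+3\nu\sqrt{\frac{2\ln(5/\delta)}m}.$$

*The risks may be measured with any nonnegative loss that is $1$-Lipschitz in its first argument and satisfies $\ell(y,y)=0$.*

Since $kn\le|\mathcal P|$, we always have $d\le2n(|\mathcal P|+|\mathcal S|)$. The proof treats the examples outside $\mathcal{PS}$ as a test set. The same observation gives the limiting law of the gap, with no condition on lengths.

**Corollary 7** *Let $p=2$, and fix $\mathcal D$ with $\pi>0$. Suppose the block $\mathbf H_\epsilon$ of $h_*$ has $\sigma_n>\sigma_{n+1}$. As $m\to\infty$, $\sqrt m\,G_Z(f_Z)$ converges in law to a centered Gaussian with variance $\operatorname{Var}(|f_*(x)-y|)$.*

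### 4.3 Lower Bounds

The dimension $d$ describes the actual worst case of the algorithms.

**Theorem 8** *Let $k\ge2$, $n\ge13$, $n_{\mathcal P},n_{\mathcal S}\ge n$ and $L\ge n^4$ be integers, and put*

$$d=kn^2+\min\{n(n_{\mathcal P}+n_{\mathcal S}),\ kn^2\ln L\}.$$

*There is a basis with $|\mathcal P'|\le n_{\mathcal P}$, $|\mathcal S|\le n_{\mathcal S}$ and largest length $L$ that has the following property. For all $p\in[1,\infty]$, $\tau,\nu>0$, $\pi\in(0,1]$ and $m\ge Cd^3\ln d/\pi$, some finitely supported distribution with labels in $[-\nu,\nu]$ and $\mathbb P[x\in\mathcal{PS}]=\pi$ makes HMC+SM satisfy*

$$\mathbb E\big[R(f_Z)-\widehat R_Z(f_Z)\big]\ge c\,\nu\sqrt{\frac{\pi d}m}.$$

*For $p=2$, it suffices that $m\ge Cd\ln d/\pi$.*

The distribution depends on $m$, so there is no conflict with Corollary 7. The core of the proof is deterministic. It provides about $d$ strings, called *probes*, on each of which a tiny change of the Hankel entry reverses the prediction.

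**Lemma 9** *For the parameters of Theorem 8, there are a basis with the stated size and length bounds and a set $X\subseteq\mathcal{PS}$ with $cd\le|X|\le d$, such that $|\mathcal{PS}|\le Cd^2$ and every string of $\mathcal{PS}$ occupies exactly one Hankel entry. Moreover, for all $\mu,\nu>0$ there are functions $h^\xi:\mathcal{PS}\to\mathbb R$, indexed by $\xi\in\{1,3\}^X$, such that:*

1. *$h^\xi(x)=\mu\xi_x$ for $x\in X$;*
2. *outside $X$, the function $h^\xi$ does not depend on $\xi$, is bounded by $\mu$ in absolute value, and has between $1$ and $Cd$ nonzero values;*
3. *$(\xi_x-2)\,\mathrm{SM}[h^\xi](x)\ge\nu$ for $x\in X$;*
4. *$\mathrm{SM}[h^\xi](x_0)=0$ for a fixed string $x_0\notin\mathcal{PS}$.*

The last result concerns the role of lengths in Theorem 1.

**Theorem 10** *Let $p=2$, $n=1$, $\nu=1$ and $\tau=1/16$. Take $\gamma\ge1$, $q\in(0,1/4]$ and integers $t\ge2$, $m\ge100$. There are an alphabet, a basis and a distribution with $\pi=1$ and $\sigma,\sqrt\rho\ge1/(2\gamma)$, under which $|x|=t$ with probability $q$ and $|x|\le1$ otherwise, such that*

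$$\mathbb E[G_Z(f_Z)]\ge\tfrac34\,q\min\{1,\gamma^t/m\}-12e^{-m/32}.$$

In this example $\gamma\ge\sqrt\lambda/16$. A remainder of the form $\Lambda$ is therefore necessary, although the bases of the two exponentials do not match. With $\gamma=2$, $q=1/4$ and $t=\lceil\log_2m\rceil$, the gap stays bounded away from zero. Hence no bound in terms of $\nu,\tau,\sigma,\rho,\pi,n$ and $m$ alone can tend to zero uniformly over well-conditioned instances.

## 5 Conclusion

With a spectral gap, Frobenius-regularized HMC+SM generalizes to first order like a hypothesis chosen before seeing the data. Over all distributions, the worst-case cost of fitting is of order $\nu\sqrt{\pi d/m}$ in the range of Theorem 8, and no choice of Schatten norm or regularization parameter reduces it. Like (1), these results bound the generalization gap and do not assert that the empirical loss is small. We have not determined the best exponential base in Theorem 1. We have also not determined the worst case for $k=1$, $n<13$ or $L<n^4$, or for bases required to be prefix-closed.

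## A Concentration and Perturbation Tools

Besides symmetrization and the inequalities of Hoeffding, McDiarmid, Doob and Weyl, we use the following known results. The $\varsigma_i$ are independent uniform signs.

**Lemma 11 (Talagrand's inequality, see [4])** *Let $\mathcal G$ be a countable class of functions with $|g|\le W$ and $\mathcal Dg^2\le v$, and put $Y=\sup_{g\in\mathcal G}|(\mathcal D-\mathcal D_m)g|$. For $\chi\ge1$, with probability at least $1-e^{-\chi}$,*

$$Y\le C\big(\mathbb EY+\sqrt{v\chi/m}+W\chi/m\big).$$

For a single function, $\mathbb EY\le\sqrt{v/m}$ and this is Bernstein's inequality.

**Lemma 12 ([11])** *Suppose that, for each $x$, the value $f_{\mathbf w}(x)$ is a polynomial of degree at most $D$ in $\mathbf w\in\mathbb R^N$. Then $\{f_{\mathbf w}\}$ has pseudo-dimension at most $2N\log_2(8eD)$.*

Truncation does not increase the pseudo-dimension. The next lemma follows from Haussler's packing bound and Dudley's entropy integral.

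**Lemma 13 ([12, 9])** *Let $\mathcal F$ be a class of functions into $[-\nu,\nu]$ with pseudo-dimension at most $d$, where $d\ge1$. Let $\ell$ be a loss as in Theorem 6. For any $N$ examples with labels in $[-\nu,\nu]$,*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\varsigma_i\ell_f(z_i)\Big|\le C\nu\sqrt{dN}.$$

**Lemma 14** *If $\psi:\mathbb R\to\mathbb R$ is $M$-Lipschitz and $\mathbf X,\mathbf Y$ are symmetric, then $\|\psi(\mathbf X)-\psi(\mathbf Y)\|_F\le M\|\mathbf X-\mathbf Y\|_F$.*

*Proof.* Take orthonormal eigenpairs $(a_i,\mathbf p_i)$ of $\mathbf X$ and $(b_j,\mathbf q_j)$ of $\mathbf Y$. Then $\|\psi(\mathbf X)-\psi(\mathbf Y)\|_F^2=\sum_{i,j}(\psi(a_i)-\psi(b_j))^2(\mathbf p_i^\top\mathbf q_j)^2$. Compare with the same formula for the identity function. $\square$

## B Proof of Theorem 1

*Proof of Lemma 3.* Fix a string $x$ of probability $p_x$. By symmetrization,

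$$\mathbb E\Delta(x)^2\le\frac4{m^2}\,\mathbb E\sup_s\Big|\sum_{i:x_i=x}\varsigma_i\operatorname{sg}(s-y_i)\Big|^2.$$

Condition on the sample and sort the $N$ examples with string $x$ by label. For each $s$, the inner sum equals $2Y_j-Y_N$ for some $0\le j\le N$, where $(Y_j)$ is a simple random walk. By Doob's inequality, $\max_j|2Y_j-Y_N|$ has $L_2$ norm at most $5\sqrt N$. Thus $\mathbb E\Delta(x)^2\le100p_x/m$, and $\mathbb E\|w\Delta\|^2\le100v/m$.

Next, $\|w\Delta\|$ is the supremum of $|(\mathcal D-\mathcal D_m)g|$ over the functions

$$g(x,y)=a_xw(x)\operatorname{sg}(s_x-y),\qquad\sum_xa_x^2\le1.$$

By right-continuity of $\operatorname{sg}$, it suffices to take $a_x$ and $s_x$ rational. These functions satisfy $|g(x,y)|\le w(x)$, so Lemma 11 gives the tail bound. $\square$

*Proof of Lemma 4.* Let $F$ be $F_*$, or $F_Z$ with $\tilde m>0$, and let $h_F$ be its minimizer. Strong convexity gives

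$$F(h)\ge F(h_F)+\tau\|h-h_F\|_2^2.\tag{5}$$

Take $h=0$. Then $2\tau\|h_F\|_2^2$ is at most the difference between the mean losses of $0$ and $h_F$. That difference is at most $\min\{\nu,\|h_F\|_2\}$. Also $|h_F|\le\nu$, since truncation does not increase $F$. Hence $\|h_F\|_2\le B$.

If $\tilde m=0$, then $h_Z=0$ and $|\hat\pi-\pi|=\pi$, so the second claim follows from $\|h_*\|_2\le1/(2\tau)$. Otherwise put $\varepsilon=\|h_Z-h_*\|_2$ and $g=(\ell_{h_Z}-\ell_{h_*})1_{\mathcal{PS}}$. Adding the two instances of (5) gives

$$2\tau\varepsilon^2\le\frac{\mathcal Dg}\pi-\frac{\mathcal D_mg}{\hat\pi}=\frac{(\mathcal D-\mathcal D_m)g}\pi+\frac{\hat\pi-\pi}{\pi}\cdot\frac{\mathcal D_mg}{\hat\pi}.$$

By (4) and Cauchy–Schwarz, $|(\mathcal D-\mathcal D_m)g|\le\varepsilon\|1_{\mathcal{PS}}\Delta\|$. Moreover $|\mathcal D_mg|\le\hat\pi\varepsilon$. The claim follows. $\square$

*Proof of Lemma 5.* Put $\varepsilon=\|h-h'\|_2$. Let $\psi$ be the continuous odd function that vanishes on $[0,s_-]$, is affine on $[s_-,s_+]$, and equals $1/s$ for $s\ge s_+$. Its Lipschitz constant is

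$$\frac1{s_+(s_+-s_-)}\le\frac2{s_+^2-s_-^2}\le\frac4\rho.$$

The singular value decomposition shows that

$$\psi\begin{pmatrix}0&\mathbf H_\epsilon\\\mathbf H_\epsilon^\top&0\end{pmatrix}=\begin{pmatrix}0&\mathbf K^\top\\\mathbf K&0\end{pmatrix},$$

and likewise for $h'$. Lemma 14 gives $\|\mathbf K-\mathbf K'\|\le4\varepsilon/\rho$. Also $\|\mathbf K\|,\|\mathbf K'\|\le2/\sigma$.

The blocks $\mathbf H_a$ with $a\in\Sigma$ occupy disjoint rows of $\mathbf H$. Therefore every vector $\mathbf v$ satisfies

$$\sum_{a\in\Sigma}\|\mathbf H_a\mathbf v\|^2\le\|\mathbf H\|_F^2\|\mathbf v\|^2,\tag{6}$$

and the same holds for $\mathbf H'$ and $\mathbf H-\mathbf H'$.

For strings of length $t$, the product (3) has $t+2$ factors taken from $\mathbf H$ and $t+1$ factors $\mathbf K$. Replace them one at a time by their primed versions. By repeated use of (6), the $\ell_2(\Sigma^t)$ norm of each resulting difference is at most the product of the norm bounds of its factors. With $\gamma=2B/\sigma\le2B^2/\rho$, we obtain

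$$\|\mathrm{SM}[h]-\mathrm{SM}[h']\|_{\ell_2(\Sigma^t)}\le(t+2)\gamma^{t+1}\varepsilon+4(t+1)\frac{B^2}\rho\gamma^t\varepsilon\le(6t+8)\frac{B^2}\rho\gamma^t\varepsilon.$$

Finally, $\lambda=2\gamma^2$ and $\sum_{t\ge0}(6t+8)^22^{-t}=536<24^2$. $\square$

*Proof of Theorem 1.* Put $\chi=\ln(8/\delta)$ and $\theta=m_0\chi/m$. Since $\lambda\ge8$, we have $\Lambda\ge\min\{1,\theta\}$. All gaps are at most $2\nu$ in absolute value, so we may assume that $\theta$ is below a small universal constant. Using $\rho\le B^2$ and $\tau B\le1/2$,

$$\frac\chi m\le\frac\chi{\pi m}=\frac{\tau^2\rho^2}{B^2}\theta\le\tau^2B^2\Lambda\le\frac\Lambda4.\tag{7}$$

Let $U=\{x:\theta\lambda^{|x|}\le1\}$, a finite set, and let $w(x)=\lambda^{|x|/2}1_U(x)$. Then

$$w\le\theta^{-1/2},\qquad\mathbb E[w^2]\le\Lambda/\theta,\qquad\mathbb P[x\notin U]\le\Lambda.$$

Apply Lemma 3 to $1_{\mathcal{PS}}$ and $w$, and Bernstein's inequality to $1_{\mathcal{PS}}$ and $1_{U^c}$. In view of (7), with probability at least $1-\delta/2$ we have

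$$\|1_{\mathcal{PS}}\Delta\|+|\hat\pi-\pi|\le C\sqrt{\frac{\pi\chi}m},\qquad\|w\Delta\|\le\frac{C\tau B\Lambda}{\sqrt\theta},\qquad\mathcal D_m1_{U^c}\le C\Lambda.$$

We work on this event.

By Lemma 4, $\varepsilon=\|h_Z-h_*\|_2$ is at most $C\rho\sqrt\theta/B$. Its unconditional mean $\bar\varepsilon$ obeys the same bound, because Lemmas 3 and 4 give $\bar\varepsilon\le11/(2\tau\sqrt{\pi m})$. As $\theta$ is small, both are at most $\rho/(16B)\le\sigma/16$.

For every sample, Weyl's inequality shows that corresponding singular values of the blocks $\mathbf H_\epsilon$ of $h_Z$ and $h_*$ differ by at most $\varepsilon$. Their squares differ by at most $2B\varepsilon$. Use this first in expectation and then on the present sample. In the notation of Lemma 5, applied to $h_Z$ and $h_*$, we get

$$s_+\ge\sigma-\bar\varepsilon-\varepsilon\ge\frac\sigma2,\qquad s_+^2-s_-^2\ge\rho-4B\bar\varepsilon-4B\varepsilon\ge\frac\rho2.$$

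Truncation is $1$-Lipschitz. By (4), Cauchy–Schwarz and Lemma 5, the strings in $U$ contribute to $|G_Z(f_Z)-G_Z(f_*)|$ at most

$$\frac{24B^2\varepsilon}\rho\,\|w\Delta\|\le C\tau B^2\Lambda\le C\nu\Lambda.$$

The other strings contribute at most $2\nu(\mathcal D+\mathcal D_m)1_{U^c}\le C\nu\Lambda$. This proves the first claim. By Hoeffding's inequality, $G_Z(f_*)\le\nu\sqrt{2\ln(2/\delta)/m}$ with probability at least $1-\delta/2$, which gives the second. $\square$

## C Proofs of Theorem 6 and Corollary 7

Let $I=\{i:x_i\in\mathcal{PS}\}$, and let $\mathcal Q$ be $\mathcal D$ conditioned on $x\notin\mathcal{PS}$. If $\pi=1$, all terms involving $\mathcal Q$ are absent. Given $I$ and $(z_i)_{i\in I}$, the hypothesis $f_Z$ is fixed and the remaining examples are independent with law $\mathcal Q$. For every bounded $g$,

$$(\mathcal D-\mathcal D_m)[g1_{x\notin\mathcal{PS}}]=(\hat\pi-\pi)\mathcal Qg+\frac1m\sum_{i\notin I}(\mathcal Qg-g(z_i)).\tag{8}$$

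*Proof of Theorem 6.* Put $b=\nu\sqrt{2\ln(5/\delta)/m}$, and take $g=\ell_{f_Z}\in[0,2\nu]$ in (8). Apply Hoeffding's inequality to $\hat\pi$, and conditionally to the sum. Each of the two terms exceeds $b$ in absolute value with probability at most $2\delta/5$.

Let $\mathcal F$ consist of the restrictions to $\mathcal{PS}$ of all truncated $n$-state WFAs. We bound its pseudo-dimension by applying Lemma 12 in two ways.

First, each value is a polynomial of degree at most $L+2$ in $kn^2+2n$ weights. This gives the bound $Ckn^2(1+\ln L)$.

Second, fix a factorization $x=uav$ for each $x\in\mathcal{PS}$, with $u\in\mathcal P'$, $a\in\Sigma'$ and $v\in\mathcal S$. The value of a WFA at $x$ is $\boldsymbol\alpha_u^\top\mathbf A_a\boldsymbol\beta_v$. Here $\mathbf A_\epsilon=\mathbf I$, and the vectors $\boldsymbol\alpha_u,\boldsymbol\beta_v\in\mathbb R^n$ are the forward weights of $u$ and the backward weights of $v$. Treating these vectors as free parameters only enlarges the class. The degree is now at most $3$, which gives the bound $C(kn^2+n|\mathcal P'|+n|\mathcal S|)$.

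The pseudo-dimension is thus at most $Cd$. Let $Y=\sup_{f\in\mathcal F}|(\mathcal D-\mathcal D_m)[\ell_f1_{\mathcal{PS}}]|$. Symmetrization and Lemma 13 give

$$\mathbb EY\le\frac{C\nu}m\,\mathbb E\sqrt{d\tilde m}\le C\nu\sqrt{\frac{\pi d}m}.$$

Changing one example changes $Y$ by at most $2\nu/m$. By McDiarmid's inequality, $Y\le\mathbb EY+b$ with probability at least $1-\delta/5$. Adding the three bounds completes the proof. $\square$

*Proof of Corollary 7.* By Lemmas 3 and 4, $h_Z\to h_*$ in probability. The spectral gap makes $\mathbf K$ continuous at $h_*$, as in the proof of Lemma 5. Hence $f_Z(x)\to f_*(x)$ in probability for every $x$.

By (4) and Lemma 3, the finite set $\mathcal{PS}$ contributes $o_{\mathbb P}(m^{-1/2})$ to $G_Z(f_Z)-G_Z(f_*)$. For $g=\ell_{f_Z}-\ell_{f_*}$, dominated convergence gives $\mathbb E[\mathcal Qg^2]\to0$. The first term of (8) is therefore $o_{\mathbb P}(m^{-1/2})$. So is the second, whose second moment is at most $\mathbb E[\mathcal Qg^2]/m$. The central limit theorem for $G_Z(f_*)$ finishes the proof. $\square$

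## D Proofs of the Lower Bounds

### D.1 Reading Digits with a Recurrence

We write $\varpi=3.14\ldots$ for the circle constant. Define polynomials by $Q_0=Q_1=1$ and $Q_{N+1}(z)=zQ_N(z)-Q_{N-1}(z)$.

**Lemma 15** *Let $D\ge1$, $N_s=4^{D+1+s}$ and $I\subseteq\{1,\dots,D\}$. If $z=\varpi\sum_{s\in I}\xi_s/N_s$ with $\xi_s\in\{1,3\}$, then $(\xi_s-2)Q_{N_s}(z)>0$ for every $s\in I$.*

*Proof.* By induction, $Q_N(2\cos\phi)=\cos((N-\frac12)\phi)/\cos(\phi/2)$. Put $y=z/2\le2/N_0$ and $\phi=\varpi/2-\arcsin y$. Since $4$ divides $N_s$, the value $Q_{N_s}(z)$ has the sign of

$$\cos\big(\varpi/4+(N_s-\tfrac12)\arcsin y\big).$$

From $0\le\arcsin y-y\le y^3$ we get

$$|(N_s-\tfrac12)\arcsin y-N_sy|\le N_sy^3+y\le4/N_0\le1/4.$$

Now $N_sy=\frac\varpi2\sum_{s'\in I}\xi_{s'}4^{s-s'}$. The terms with $s'<s$ are multiples of $2\varpi$, and those with $s'>s$ have their sum in $[0,\varpi/2)$. Modulo $2\varpi$, the argument of the cosine is therefore within $\varpi/4+1/4<\varpi/2$ of $(\xi_s+1)\varpi/2$. So the cosine is negative for $\xi_s=1$ and positive for $\xi_s=3$. $\square$

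### D.2 Proof of Lemma 9

Suppose first that $n_{\mathcal P}\ge n_{\mathcal S}$. Write $\Sigma=\{\#\}\cup\Gamma$ with $|\Gamma|=k-1$, and fix a letter $o\in\Gamma$. Put $q=\lfloor(n-1)/12\rfloor\ge n/24$. The indices $i,j$ range over $\{0,\dots,q-1\}$.

**The automaton.** Let $\mathbf Z_b$, for $b\in\Gamma$, be $q\times q$ matrices to be chosen below. Consider a memory made of a queue $(w_0,\dots,w_{2q-1})$ and a row vector $\mathbf r=(r_0,\dots,r_{q-1})$, with three linear operations:

- *Rotate* moves coordinate $i$ of $\mathbf r$ to position $i+1$ modulo $q$.
- *Advance* removes $w_0$ from the queue and appends $r_0-w_0$. It then resets $\mathbf r$ to $(w_q,0,\dots,0)$, using the new queue.
- *Multiply by $b$* replaces $\mathbf r$ with $\mathbf r\mathbf Z_b$.

The automaton has one state for each coordinate of four copies of the memory, numbered $0$ to $3$. It also has a start state, and isolated states that bring the total to $n$. Its transitions are as follows.

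- The letter $\#$ moves the contents of copies $0,1,2$ to the next copy and erases those of copy $3$.
- A letter $b\in\Gamma$ sends copies $0,1,2,3$ to copy $0$. It applies respectively the identity, Rotate, Advance, and Multiply by $b$.
- The letter $o$ sends the start state to the memory with an all-ones queue and $\mathbf r=(1,0,\dots,0)$, in copy $0$. Other letters send the start state to zero.

The initial vector is the indicator of the start state. The final vector is the indicator of $w_0$ in copy $0$, which we call the *final state*.

Call $r_i$ in copy $3$ *source $i$*, and $r_j$ in copy $0$ *target $j$*. The only transitions leaving source $i$ go to the targets: on the letter $b$, the weight to target $j$ is $\mathbf Z_b(i,j)$. All other transition weights lie in $\{0,\pm1\}$, and at most $Ckq$ of them are nonzero.

The strings $\mathsf R=\#o$, $\mathsf A=\#^2o$ and $\mathsf M_b=\#^3b$ execute the three operations. Define

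$$\mathsf T_{b,i,j}=\mathsf R^i\,\mathsf M_b\,\mathsf R^{q-j}\,\mathsf A,\qquad\mathsf W_{b,i}=\mathsf T_{b,i,0}\cdots\mathsf T_{b,i,q-1}.$$

The relation $\mathbf r=(w_q,0,\dots,0)$ holds initially and after every Advance. From such a memory, $\mathsf T_{b,i,j}$ removes $w_0$ and appends $\mathbf Z_b(i,j)w_q-w_0$. Thus $\mathsf W_{b,i}$ turns a queue with halves $(\mathbf a,\mathbf a')$ into $(\mathbf a',\mathbf a'')$, where $a_j''=\mathbf Z_b(i,j)a'_j-a_j$. The function $\varphi$ computed by the automaton therefore satisfies

$$\varphi(o\,\mathsf T_{b,i,j}\,\mathsf A^{2q-1})=\mathbf Z_b(i,j)-1,\qquad\varphi(o\,\mathsf W_{b,i}^N\,b\,\mathsf A^j)=Q_N(\mathbf Z_b(i,j)).\tag{9}$$

Extra letters $o$ at either end do not change these values.

**The probes.** We describe two designs. Each has suffixes $v_0,\dots,v_{q-1}$ and a set of prefixes $u$, where every prefix carries an index $i$ and a weight $\omega_u>0$. Probes have the form $ubv_j$. Given $\xi$, we set

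$$\mathbf Z_b(i,j)=\sum_u\omega_u\,\xi_{ubv_j},\tag{10}$$

where the sum is over the prefixes $u$ of index $i$ for which $ubv_j$ is a probe.

In the *first design*, the prefixes are $o\mathsf R^i\#^3$, with index $i$ and weight $1/2$. The suffixes are $v_j=\mathsf R^{q-j}\mathsf A^{2q}$. All strings $ubv_j$ with $b\in\Gamma$ are probes, so there are $(k-1)q^2\ge ckn^2$ of them. By (9), $\varphi(x)=(\xi_x-2)/2$ on every probe.

In the *second design*, put $D=\lfloor\log_{16}(L/n^2)\rfloor$. Since $L/n^2\ge\sqrt L\ge169$, we have $\max\{1,c\ln L\}\le D\le\ln L$. Choose a set $J$ of triples $(b,i,s)$ with $b\in\Gamma$ and $1\le s\le D$, such that every $i$ occurs and

$$|J|=\min\{n_{\mathcal P}-n+q,\ (k-1)qD\}.$$

Each triple gives the prefix $u=o\mathsf W_{b,i}^{N_s}$, with index $i$ and weight $\varpi/N_s$. The suffixes are $v_j=\mathsf A^j$. The probes of this prefix are the $q$ strings $ubv_j$ with the same letter $b$. By (9), (10) and Lemma 15, $(\xi_x-2)\varphi(x)>0$ on every probe. Since $n_{\mathcal P}-n+q\ge n_{\mathcal P}q/n$, the number of probes is

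$$q|J|\ge c\min\{n\,n_{\mathcal P},\ kn^2\ln L\}.$$

We use the design with more probes. Then $cd\le|X|\le d$, and $(\xi_x-2)\varphi(x)>0$ on $X$.

**The basis.** The suffixes above have length at most $8q<n$. Since $|\mathsf T_{b,i,j}|\le9q$, the prefixes have length at most $1+9q^2N_D\le1+L/4$. Pad the suffixes on the right with $o$ to length $n$. Pad the prefixes on the left with $o$ to length $L-n-1$. Distinct prefixes, and distinct suffixes, remain distinct.

The set $\mathcal S$ has one string for each state. We use $\epsilon$ for the final state, $v_j$ for target $j$, and further distinct strings of length $n$ for the remaining states. We identify $\mathcal S$ with the set of states.

To form $\mathcal P'$, assign each prefix of index $i$ to source $i$. Every other state receives one prefix of weight $1$. This prefix is $\epsilon$ for the start state, and otherwise a new string of length $L-n-1$ beginning with $\#$. The size of $\mathcal P'$ is $n$ in the first design and $n-q+|J|$ in the second. Hence $|\mathcal P'|\le\min\{n_{\mathcal P},n+|X|\}$, and $|\mathcal{PS}|\le(k+1)n|\mathcal P'|\le Cd^2$.

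For $u\in\mathcal P'$, $a\in\Sigma'$ and $v\in\mathcal S$, the length of $uav$ determines the lengths of $u$, $a$ and $v$. So all these strings are distinct, and the blocks $\mathbf H_a$, $a\in\Sigma'$, can be prescribed independently. The largest length is $L$.

**The Hankel matrix.** Define $\boldsymbol\Omega\in\mathbb R^{\mathcal S\times\mathcal P'}$ by $\boldsymbol\Omega(v,u)=\omega_u$ if $u$ is assigned to state $v$, and $0$ otherwise. Its rows are nonzero and have disjoint supports. Thus $\boldsymbol\Omega\boldsymbol\Omega^+=\mathbf I$, and $\boldsymbol\Omega^+$ has one nonzero entry in each row. Row $\epsilon$ of $\boldsymbol\Omega^+$ is the initial vector of the automaton.

For $a\in\Sigma$, define $\mathbf E_a\in\mathbb R^{\mathcal P'\times\mathcal S}$ row by row. If $u$ is assigned to a source, let $\mathbf E_a(u,v)=\xi_{uav}$ when $uav$ is a probe, and $0$ otherwise. If $u$ is assigned to another state, copy that state's row of $\mathbf A_a$. By (10), $\boldsymbol\Omega\mathbf E_a=\mathbf A_a$.

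For $\gamma>0$, let $h^\xi$ have the blocks

$$\mathbf H_\epsilon=(\mu/\gamma)\,\boldsymbol\Omega^+,\qquad\mathbf H_a=\mu\,\mathbf E_a\quad(a\in\Sigma).$$

The block $\mathbf H_\epsilon$ has rank $n$, so $\mathbf K=(\gamma/\mu)\boldsymbol\Omega$. It follows that

$$\mathbf h_{\epsilon,\mathcal S}=(\mu/\gamma)\boldsymbol\alpha,\qquad\mathbf K\mathbf H_a=\gamma\mathbf A_a,\qquad\mathbf K\mathbf h_{\mathcal P',\epsilon}=\boldsymbol\beta.$$

By (3),

$$\mathrm{SM}[h^\xi](x)=\mu\gamma^{|x|-1}\varphi(x).$$

Property 1 holds by construction. Probes have length $L>1$ and there are finitely many $\xi$, so property 3 holds for large $\gamma$. For large $\gamma$ the entries of $\mathbf H_\epsilon$ are also at most $\mu$. The number of nonzero values outside $X$ is at most $|\mathcal P'|+Ckq\le Cd$, which gives property 2. Property 4 holds with $x_0=\#^{L+1}$.

If $n_{\mathcal S}>n_{\mathcal P}$, carry out the construction with these two numbers exchanged. Then reverse all strings and exchange the root with the suffix set. This transposes every block, and also $\mathbf K=\mathbf H_\epsilon^+$. By (3), the output is composed with string reversal, so all four properties persist. $\square$

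### D.3 Proof of Theorem 8

**The distribution.** Apply Lemma 9 with $\mu\le\nu/1000$ so small that $6\tau\mu|\mathcal{PS}|<1/m$. Put $T=|X|$.

For $p\ne2$, call every string of $\mathcal{PS}\setminus X$ an *anchor*. For $p=2$, the anchors are only those strings of $\mathcal{PS}\setminus X$ on which $h^\xi\ne0$. Let $M$ be the number of anchors, and put $\kappa=10^{-4}\min\{1,T/M\}$. Define $\mathcal D$ as follows.

- The string $x_0$ has probability $1-\pi$ and label $0$.
- Each anchor $x$ has probability $\kappa\pi/M$ and the label $h^\xi(x)$, which does not depend on $\xi$.
- Each probe has probability $p_1=(1-\kappa)\pi/T$. Its label is $-\nu,\mu,3\mu$ or $\nu$, with probabilities $\frac18,\frac38,\frac38,\frac18$.

Give a probe example the *sign* $-1$ if its label is $-\nu$ or $\mu$, and $+1$ otherwise. Call it *extreme* if its label is $\pm\nu$. Let $S_x$ be the sum of the signs observed at the probe $x$. Set $\xi_x=3$ if $S_x>0$, and $\xi_x=1$ otherwise. Put $\tilde f=t_\nu\circ\mathrm{SM}[h^\xi]$.

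**Good samples.** Call the sample *good* if every anchor occurs, every probe has strictly more non-extreme than extreme examples, and, when $p\ne2$, no $S_x$ is zero.

An anchor has probability at least $c\pi/d^3$, and at least $c\pi/d$ when $p=2$. It is missed with probability at most $\exp(-m\kappa\pi/M)$.

By the exponential Markov inequality with base $\sqrt3$, a given probe violates the second condition with probability at most

$$\big(1-p_1+p_1\sqrt3/2\big)^m\le e^{-mp_1/8}.$$

If the probe $x$ occurs $N$ times, then $S_x=0$ with conditional probability at most $(N+1)^{-1/2}$. Since $\mathbb E[1/(N+1)]\le1/(mp_1)$, we get $\mathbb P[S_x=0]\le(mp_1)^{-1/2}$.

Under the stated conditions on $m$, a union bound shows that the sample is good with probability at least $1-10^{-5}$.

**On a good sample, $h_Z=h^\xi$.** Let $x$ be an anchor, or a probe with $S_x\ne0$. Then $h^\xi(x)$ is the unique median of the labels observed at $x$. The function $s\mapsto\sum_{i:x_i=x}|s-y_i|$ has integer slopes, so

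$$\sum_{i:x_i=x}|s-y_i|\ge\sum_{i:x_i=x}|h^\xi(x)-y_i|+|s-h^\xi(x)|.\tag{11}$$

If $p\ne2$, this covers all of $\mathcal{PS}$. Each string occupies one entry, so $\|h\|_p\le\sum_x|h(x)|$ for every $h$. Also $\|h\|_p^2\ge\|h^\xi\|_p^2-2\|h^\xi\|_p\|h-h^\xi\|_p$. Therefore

$$F_Z(h)-F_Z(h^\xi)\ge\Big(\frac1m-6\tau\mu|\mathcal{PS}|\Big)\sum_x|h(x)-h^\xi(x)|,$$

and $h^\xi$ is the unique minimizer.

If $p=2$, the objective separates over strings, and the same argument applies to each string covered by (11). Strings that are neither anchors nor probes receive the value $0=h^\xi(x)$. At a probe with $S_x=0$, the loss term has slope at most $-1/m$ to the left of $\mu$ and is nondecreasing to the right. Since $2\tau\mu<1/m$, the regularized minimizer is $\mu=h^\xi(x)$.

Thus $f_Z=\tilde f$ on good samples.

**The gap of $\tilde f$.** Put $\zeta_x=\xi_x-2$, and let $\hat p_x$ be the sample frequency of $x$. On a probe, $\tilde f(x)=\nu\zeta_x$, so the loss is $\nu-\zeta_xy$. The constant $\nu$ contributes nothing to the expected gap.

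A probe label has mean $3\mu/2$. Given that its sign is $s$, it has mean $s(\nu+3\mu)/4+3\mu/2$. Condition on the strings and signs, and note that $\zeta_xS_x=|S_x|$. The probes then contribute to $\mathbb E[G_Z(\tilde f)]$ exactly

$$\frac{\nu+3\mu}{4m}\sum_{x\in X}\mathbb E|S_x|+\frac{3\mu}2\sum_{x\in X}\mathbb E[\zeta_x(\hat p_x-p_1)].$$

Since $mp_1\ge1$, we have $\mathbb ES_x^2=mp_1$ and $\mathbb ES_x^4\le4(mp_1)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\sqrt{mp_1}/2$. Also $\mathbb E|\hat p_x-p_1|\le\sqrt{p_1/m}$. Writing $\Theta=\nu\sqrt{\pi T/m}$, the probes contribute at least

$$T\sqrt{p_1/m}\,(\nu/8-3\mu/2)\ge0.12\,\Theta.$$

The anchors contribute at least $-2\nu\sqrt{\kappa\pi M/m}\ge-0.02\,\Theta$. The string $x_0$ contributes zero. Hence $\mathbb E[G_Z(\tilde f)]\ge0.1\,\Theta$.

**Bad samples.** Every $f$ with values in $[-\nu,\nu]$ satisfies $|G_Z(f)|\le Y$, where $Y=2\nu\sum_z|\mathcal D(z)-\mathcal D_m(z)|$ and $z$ ranges over the support of $\mathcal D$. Summing standard deviations over probes, anchors and $x_0$ gives

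$$\sqrt{\mathbb EY^2}\le\frac{2\nu}{\sqrt m}\Big(2\sqrt{\pi T}+0.01\sqrt{\pi T}+\sqrt\pi\Big)\le7\Theta.$$

By Cauchy–Schwarz, replacing $\tilde f$ with $f_Z$ changes the expected gap by at most $14\Theta\sqrt{10^{-5}}<0.05\,\Theta$. So $\mathbb E[G_Z(f_Z)]\ge0.05\,\Theta$, and $T\ge cd$ completes the proof. $\square$

### D.4 Proof of Theorem 10

Take $\Sigma=\{\#\}\cup\Gamma$ with $|\Gamma|=m$. Let $\mathcal P'=\{\epsilon\}$ and $\mathcal S=\{\epsilon,\#^t\}$. Since $t\ge2$, each string of $\mathcal{PS}$ occupies one entry.

The strings $\epsilon$, $\#^t$ and $\#$ each have probability $(1-q)/3\ge1/4$. Their labels are $1/(2\gamma)$, $1/(2\gamma)$ and $1$. Each string $b\#^t$ with $b\in\Gamma$ has probability $q/m$ and a uniform label in $\{\pm1\}$. Let $S_b$ be the sum of the labels observed at $b\#^t$.

The objective separates over strings. It gives $h_Z(b\#^t)=t_1(8S_b/m)$, and $h_Z=0$ on unseen strings. Let $E$ be the event that each of $\epsilon,\#^t,\#$ has frequency at least $1/8$. By Hoeffding's inequality, $\mathbb P[E^c]\le3e^{-m/32}$. On $E$ these three labels are reproduced exactly, so

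$$\mathbf H_\epsilon=\frac1{2\gamma}(1,1),\qquad\mathbf K=\gamma(1,1)^\top.$$

Since $\mathbb P[E]\ge0.86$, we get $\sigma,\sqrt\rho\ge1/(2\gamma)$. By (3), on $E$ the hypothesis takes fixed values at $\epsilon,\#^t,\#$, and

$$f_Z(b\#^t)=t_1\big(\gamma^t\,t_1(8S_b/m)/2\big).$$

Define $\tilde f$ by these formulas for every sample. When $S_b\ne0$, the value $\tilde f(b\#^t)$ has the sign of $S_b$ and magnitude at least $\min\{1,\gamma^t/m\}$. The string $b\#^t$ occurs exactly once with probability $q(1-q/m)^{m-1}\ge3q/4$. Its loss is $1-\tilde f(b\#^t)y$, and the three strings with fixed values contribute zero in expectation. Therefore

$$\mathbb E[G_Z(\tilde f)]=\frac1m\sum_{b\in\Gamma}\mathbb E[S_b\,\tilde f(b\#^t)]\ge\tfrac34\,q\min\{1,\gamma^t/m\}.$$

Replacing $\tilde f$ with $f_Z$ changes this expectation by at most $4\,\mathbb P[E^c]\le12e^{-m/32}$. $\square$
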